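# Possible causal effects with latent variables beyond adjustment: tight complexity bounds and a classification

Claude

*Autonomous unpublished manuscript*

**Keywords:** Causal effects; Latent confounders; Partial ancestral graph; Do-calculus; Computational complexity

## Abstract

With latent confounders, conditional independences determine a causal diagram only up to a partial ancestral graph (PAG). Set determination asks which values the effect of $X$ on $Y$ takes across this class. For values identified by covariate adjustment, each maximal ancestral graph (MAG) contributes at most one, and all can be found in time $2^{O(d)}$ for $d$ observed variables. We settle the complexity of the problem when every formula of the do-calculus is admitted. Deciding whether *some* diagram represented by a MAG or PAG identifies the effect is NP-complete. The set has $2^{\Theta(d^2)}$ elements in the worst case, even for generic distributions of a fixed model. Up to scale, the range of any bilinear function of $\Theta(d^2)$ bits occurs as the set of effects of a single MAG. Consequently, under the exponential time hypothesis, enumerating all diagrams is optimal up to a constant in the exponent, even for deciding whether a positive effect is possible. For distributions without equality constraints we determine the set completely. It consists of the values of two explicit families of formulas and has $2^{\Theta(d\log d)}$ elements.

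## 1. Introduction

A causal effect is identified relative to a causal diagram, and data rarely single out one diagram. Maathuis et al. [1] therefore proposed to report the set of effects over a Markov equivalence class. Malinsky and Spirtes [2] allowed latent variables by enumerating MAGs.

Wang et al. [3] removed this enumeration. They gave a simple criterion for whether some DAG represented by a MAG admits covariate adjustment, and showed that all such DAGs yield the same value. They then found all these values for a PAG in time $O(5^dd^6)$, although the class may contain $2^{\Theta(d^2)}$ MAGs.

Their method leaves aside the diagrams in which adjustment fails. Many of these still identify the effect, for instance by the front-door formula, and complete identification algorithms exist for a known diagram [4–6]. The true effect can thus be identifiable and yet be missing from the reported set. The natural target is the set of *all* identified effects. Hyttinen et al. [7] search for the corresponding formulas with a constraint solver. To our knowledge, neither the size of this set nor its complexity was known. In particular, it was unclear whether the super-exponential saving in [3] belongs to identification in general or only to adjustment.

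We make four contributions.

1. Deciding whether some diagram represented by a MAG or PAG identifies the effect is NP-complete (Theorem 1).
2. The largest number of identified effects is $2^{\Theta(d^2)}$. The lower bound holds generically, among diagrams that no equality constraint distinguishes (Theorem 2).
3. The effects within one MAG can encode an arbitrary bilinear function of $\Theta(d^2)$ bits (Theorem 3). This gives tight conditional time bounds, even for approximation within a constant error (Corollary 1).
4. We classify the effects identified by diagrams that impose no equality constraint. This solves the problem for almost every distribution with a complete PAG (Theorem 4).

Several neighboring questions have been studied. Jaber et al. [8] and Chen and Mooij [9] characterize when one formula holds throughout a class, and Bellot [10] bounds effects over a class. Hardness is known for finding the most probable identifying subgraph when edges have probabilities [11], and for orienting a PAG under background knowledge [12]. Our results involve neither edge probabilities nor background knowledge.

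## 2. Preliminary

### 2.1. Graph notations

A *diagram* $G$ on $d$ observed vertices $\mathbf V$ has directed edges, which form no cycle, and bidirected edges. A pair of vertices may carry both. Diagrams are exactly the latent projections of DAGs with latent variables.

The ends of a bidirected edge are *siblings*. A set $\mathbf C$ is *connected* if the bidirected edges of $G[\mathbf C]$ connect it, and *districts* are maximal connected sets. Each vertex is its own ancestor. We write $\mathrm{An}(\mathbf C)$ and $\mathrm{Pa}(\mathbf C)$ for the unions of the ancestor sets and of the parent sets. A set is *ancestral* if it contains its parents.

Each variable has finitely many states, at least two. Distributions are strictly positive, and there is no selection bias. A *sign* is a variable with values $\pm1$.

### 2.2. Maximal ancestral graph and partial ancestral graph

A path is *inducing* if each interior vertex is a collider and an ancestor of an endpoint. In the MAG of $G$, vertices $U,V$ are adjacent if an inducing path joins them. The mark at $U$ is a tail if $U\in\mathrm{An}(V)$ and an arrowhead otherwise [13]. In particular, every edge of $G$ joins vertices adjacent in its MAG. If neither endpoint of an inducing path is an ancestor of the other, all its edges are bidirected.

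A PAG $\mathcal P$ represents a class of Markov equivalent MAGs. These have the same adjacencies and the same unshielded colliders. A diagram is *consistent with* $\mathcal P$ if its MAG is in the class. A distribution is *faithful* if its conditional independences are exactly the m-separations.

### 2.3. Causal effect identification

A vertex $V\in\mathbf C$ is *fixable* if, in $G[\mathbf C]$, its district contains none of its proper descendants. A set is *reachable* if it arises from $\mathbf V$ by repeatedly removing a fixable vertex. Every set $\mathbf S$ has a smallest reachable superset $\langle\mathbf S\rangle$ [14].

We say that $G$ *fits* $p$ if $p$ lies in the nested Markov model of $G$ [15]. This model imposes the conditional independences and Verma constraints of $G$. If a DAG generates $p$, its projection fits $p$.

Define kernels by $Q[\mathbf V]=p$ and
$$Q[\mathbf C\setminus\{V\}]=Q[\mathbf C]\,/\,Q[\mathbf C](v\mid\text{non-descendants of }V\text{ in }G[\mathbf C])$$
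for fixable $V$. Marginals and conditionals of $Q[\mathbf C]$ hold the variables outside $\mathbf C$ fixed. Let $\mathbf Y^*$ be the set of ancestors of $Y$ in $G[\mathbf V\setminus\{X\}]$.

**Proposition 1** ([4–6, 15]). *Let $G$ fit $p$, and let $\mathbf C$ be reachable.*

1. *$Q[\mathbf C]$ does not depend on the order of removal. It is the product of $Q[\mathbf D]$ over the districts $\mathbf D$ of $G[\mathbf C]$.*
2. *An ancestral subset of $G[\mathbf C]$ is reachable, and its kernel is the marginal of $Q[\mathbf C]$.*
3. *A union $\mathbf C'$ of districts of $G[\mathbf C]$ is reachable. For any topological order, $Q[\mathbf C']=\prod_{V\in\mathbf C'}Q[\mathbf C](v\mid\text{predecessors of }V\text{ in }\mathbf C)$.*
4. *$G$ identifies $p(y\mid do(x))$ if and only if every district $\mathbf D$ of $G[\mathbf Y^*]$ is reachable. In that case*
$$p(y\mid do(x))=\sum_{\mathbf y^*\setminus y}\ \prod_{\mathbf D}Q[\mathbf D].\tag{1}$$

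The following is a form of the hedge obstruction of [5].

**Lemma 1.** *If $\mathbf F$ is connected and every vertex of $\mathbf F\setminus\mathbf S$ has a child in $\mathbf F$, then $\mathbf F\subseteq\langle\mathbf S\rangle$.*

Indeed, the first vertex of $\mathbf F$ to be removed would have a child in its district. If $\mathbf S$ is a district of $G[\mathbf Y^*]$ and $X\in\mathbf F$, we call $\mathbf F$ a *hedge*. A hedge rules out identification.

Vertices $U,V$ are *densely connected* if $U\in\mathrm{Pa}(\langle V\rangle)$, or $V\in\mathrm{Pa}(\langle U\rangle)$, or they lie in one district of $G[\langle\{U,V\}\rangle]$. The ends of any edge are densely connected.

**Proposition 2** ([14, 16, 17]).

1. *For binary variables, the distributions fitted by $G$ are defined by polynomial equations and have a smooth, one-to-one polynomial parametrization by an open set. There is one parameter for each pair $(\mathbf S,\mathbf T)$ such that $\mathbf S$ is nonempty, reachable and connected, and $\mathbf T\subseteq\mathbf S\cup\mathrm{Pa}(\mathbf S)$ contains all childless vertices of $G[\mathbf S]$.*
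2. *If all pairs are densely connected, $G$ fits every distribution. Otherwise it fits only a Lebesgue null set.*

**Definition 1** (Possible identified effects). Let $Y$ be real-valued, and fix distinct states $x_0,x_1$ of $X$. Let
$$\tau(G,p)=\mathbb E[Y\mid do(x_1)]-\mathbb E[Y\mid do(x_0)],$$
computed by (1). Then $\mathrm{CE}(\mathcal P,p)$ is the set of values $\tau(G,p)$ over the diagrams that are consistent with $\mathcal P$, fit $p$, and identify $p(y\mid do(x))$. Restricting to diagrams with MAG $\mathcal M$ gives $\mathrm{CE}(\mathcal M,p)$.

**Remark 1.** One could instead require that a DAG with projection $G$ generate $p$, which adds inequality constraints. Theorem 3, the lower bounds in Corollary 1, and the size bound in Theorem 4 also hold under that definition, with the same proofs.

## 3. Set determination for general PAGs

We state the results in Sec. 3.1–3.4 and prove them in Sec. 3.5.

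### 3.1. Identifying diagrams represented by a MAG or a PAG

Theorem 1 of [3] decides in polynomial time whether some DAG represented by a MAG admits adjustment. Unless P = NP, it has no counterpart for the do-calculus.

**Theorem 1.** *Given a MAG $\mathcal M$ and vertices $X,Y$, it is NP-complete to decide whether some diagram with MAG $\mathcal M$ identifies $p(y\mid do(x))$. The same holds for the diagrams consistent with a given PAG.*

### 3.2. The number of possible effects

**Definition 2** (Grid diagram). Let $s\in\{0,1\}^{h\times n}$. The diagram $G_s$ has vertices $X,Y,R$, *covariates* $A_{i0},A_{i1}$ for $i\le n$, and *mediators* $M_j$ for $j\le h$. For all $i,j$ it has the edges
$$R\to X,\qquad X\leftrightarrow A_{i0}\leftrightarrow A_{i1}\leftrightarrow R,\qquad X\to M_j\leftrightarrow R,\qquad A_{i,s_{ji}}\to M_j.$$
In addition, $X$, all covariates and all mediators are parents of $Y$.

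Each mediator has one parent in each pair of covariates, but it can learn the other covariate through $X$. Put independent fair signs $e_0,e_1,e_2,e_3$ on the edges of $X\leftrightarrow A_{i0}\leftrightarrow A_{i1}\leftrightarrow R\leftrightarrow M_j$, and set
$$A_{i0}=e_0e_1,\qquad A_{i1}=e_1e_2,\qquad R=e_2e_3,\qquad X=e_0R.\tag{2}$$
These four variables are independent fair signs, and $M_j$ can compute $e_3X=A_{i0}A_{i1}$. An intervention on $X$ destroys this indirect route and leaves the direct one intact. Each entry of $s$ can therefore affect the causal effect without being visible in the data. Parity constructions of this kind appear in [5, 18].

**Theorem 2.** *Always $|\mathrm{CE}(\mathcal P,p)|\le 6^{d(d-1)/2}$. For every large $d$ there is a diagram on $d$ binary variables, with PAG $\mathcal P$, such that almost every distribution $p$ that it fits is faithful and satisfies*
$$|\mathrm{CE}(\mathcal P,p)|\ge 2^{d^2/8-O(d)}.$$

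Here "almost every" refers to the parameters in Proposition 2(1).

### 3.3. Which sets can occur

Let $u,v\in\{0,1\}^{k^2}$. Call $F(u,v)$ *bilinear* if it is a rational linear combination of the monomials $1,u_\alpha,v_\beta,u_\alpha v_\beta$. Let $\|F\|$ be the sum of the absolute values of its coefficients.

**Theorem 3.** *For every $k$ there is a MAG $\mathcal M_k$ on $10k+12$ vertices, with PAG $\mathcal P_k$, that has the following property. For every bilinear $F$ with $0<\|F\|\le1$, there are a faithful distribution $p$ and a rational $c\ge1/96$ such that*
$$\mathrm{CE}(\mathcal M_k,p)=\{cF(u,v):u,v\in\{0,1\}^{k^2}\},\qquad \max\mathrm{CE}(\mathcal P_k,p)=c\max F.$$
*One variable has $O(k^4)$ states, and the others have at most four. The table of $p$ is computable in time $2^{O(k)}$ times a polynomial in the length of $F$.*

**Remark 2.** Take $F=\sum_\alpha2^{-\alpha}u_\alpha+\sum_\beta2^{-k^2-\beta}v_\beta$. One MAG then yields $2^{2k^2}$ equally spaced effects in $[0,c)$, whereas adjustment yields at most one per MAG. Suppose an analyst knows the distribution and the true MAG, and is told that the effect is identifiable. Finding its exact value still takes $\Omega(d^2)$ yes-or-no questions about the diagram in the worst case.

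### 3.4. Complexity analysis

The exponential time hypothesis (ETH) implies that 3-SAT with $m$ clauses has no $2^{o(m)}$-time algorithm [19]. Gap-ETH asserts the same for distinguishing satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses [20].

**Corollary 1.** *Suppose the input is a PAG and a faithful probability table of total length $2^{O(d)}$.*

1. *$\mathrm{CE}(\mathcal P,p)$ can be computed in time $2^{O(d^2)}$.*
2. *Under ETH, no $2^{o(d^2)}$-time algorithm decides whether it contains a positive number.*
3. *Under Gap-ETH, there is an absolute constant $\delta>0$ such that no $2^{o(d^2)}$-time algorithm approximates its maximum within $\delta$.*

*The same statements hold for a MAG $\mathcal M$ and $\mathrm{CE}(\mathcal M,p)$.*

For adjustment, all three tasks take time $2^{O(d)}$ by [3].

### 3.5. Proof

#### 3.5.1. Two supporting results

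The first tool uses the idea behind visible edges [21]. A vertex $V$ of a diagram $H$ is *guardable* if no bidirected path joins it to a proper descendant $N$ within $\mathrm{An}(N)$. For a set $\Gamma$ of guardable vertices, obtain $H^\Gamma$ by adding two new parents, or *guards*, $V'\to V\leftarrow V''$ for each $V\in\Gamma$.

**Lemma 2.** *The MAG of $H^\Gamma$ is the MAG of $H$ together with the guard edges. Let $G$ be Markov equivalent to $H^\Gamma$, and let $G^-$ be $G$ without the guards.*

1. *In $G$, each guard has edges only to its own vertex and has no parent.*
2. *The MAGs of $G^-$ and $H$ have the same adjacencies, unshielded colliders, and marks at vertices of $\Gamma$.*
3. *In $G^-$, no vertex of $\Gamma$ has a sibling among its descendants.*

**Proof.** Suppose an inducing path in $H^\Gamma$ joins $V'$ to some $N\ne V$. Its interior vertices, including $V$, are ancestors of $N$. By acyclicity its last edge points into $N$, so its part from $V$ to $N$ is bidirected. This contradicts guardability. Guards are never interior vertices of paths, so the first assertion follows.

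In the MAG of $G$, the guard $V'$ is adjacent only to $V$, and $V',V,V''$ is an unshielded collider. This gives (1), and shows that $G$ has an edge between $V'$ and $V$ pointing into $V$. Deleting the guards therefore changes no inducing path or ancestral relation among the other vertices. For every other neighbor $N$ of $V$, the triple $V',V,N$ is unshielded and so determines the mark at $V$. This gives (2). A descendant $N$ with $V\leftrightarrow N$ would make $V',V,N$ an inducing path, which gives (3). □

**Lemma 3.** *Let a diagram have $m$ vertices and edges in total, and replace each bidirected edge by a latent parent. In time $2^{O(m)}$ one can compute positive rational mechanisms for this DAG, with all variables signs and all parentless vertices fair, whose observed distribution is faithful.*

**Proof.** For each edge subset $E$, let every vertex be the product of its $E$-parents, or a fair sign if it has none. Every d-connection is a dependence in one of these models. This is the completeness construction of Geiger et al. [22]: keep an active path with the fewest colliders, and a shortest directed path from each collider to the conditioning set.

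Interpolate the conditional probability tables by polynomials in $t$. At $t=0$ use fair independent signs, and at $t=1,2,\ldots$ use the models above. Each required dependence is witnessed by a $2\times2$ minor of a marginal table that is a nonzero polynomial in $t$. The number, degrees and coefficient lengths of these polynomials are $2^{O(m)}$. A sufficiently small rational $t>0$ with $2^{O(m)}$ bits avoids their roots and keeps all tables positive. □

#### 3.5.2. Proof of Theorem 1

**Proof.** A diagram is a certificate, since its MAG, its consistency with a PAG [23, 24], and identifiability can be determined in polynomial time.

We reduce from 3-SAT in which the variables form three layers and every clause has one literal from each layer. This problem is NP-complete. Given any 3-CNF, make three copies of each variable, use copy $t$ in position $t$ of each clause, and exclude the six non-constant assignments to the copies by six more clauses.

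*Construction.* Take vertices $X,Y,R$. For each variable $v$ add $A_v$, $Z_v$, and a vertex $B_\ell$ for each of its two literals $\ell$. For each clause $c$ add $K_c,M_c$. Let $\mathbf L_0=\{X\}$ and $\mathbf L_4=\{R\}$. For $t=1,2,3$, let $\mathbf L_t$ consist of the $A$- and $B$-vertices of layer $t$. The diagram $H$ has the following edges:

- all bidirected edges between $\mathb{L}_t$ and $\mathbf L_{t+1}$, and $R\leftrightarrow K_c\leftrightarrow M_c$;
- $A_v\to Z_v\to B_\ell$ and $A_v\to B_\ell$, for both literals $\ell$ of $v$;
- $R\to X\to M_c$, $K_c\to Y\leftarrow M_c$, and $B_\ell\to M_c$ for $\ell\in c$.

Let $\sigma$ be a partial assignment. Obtain $H_\sigma$ as follows. For each true literal $\ell$ of a variable $v$, delete $A_v\to B_\ell$ and all bidirected edges at $B_\ell$, and add $A_v\leftrightarrow B_\ell$. The empty assignment gives $H$.

*The MAG of every $H_\sigma$ is $H$.* Ancestral relations do not depend on $\sigma$ and agree with the marks of $H$. Each deleted bidirected edge is replaced by an inducing path through one or two $A$-vertices.

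Conversely, consider an inducing path with interior vertices. It cannot end at $Y$, which has no siblings or children. It cannot end at $M_c$ either, since the next vertex would be $K_c$ or $Y$, neither of which is then an ancestor of an endpoint. A vertex $Z_v$ is never a collider. Hence the only possible interior vertices are $R$ and the $A_v$, and $Z_v$ cannot be an endpoint.

The vertex $R$ can be interior only if $X$ is an endpoint, and $A_v$ only if one of its $B$-vertices is. A path with $R$ in its interior would have to begin $X\leftrightarrow A_v\leftrightarrow R$, which does not exist. A path whose interior consists of $A$-vertices has its endpoints in consecutive layers, and these are adjacent in $H$.

Let $\Gamma$ contain all vertices except the $A_v$. They are guardable in every $H_\sigma$, because the only bidirected edge between a vertex and its ancestor is $A_v\leftrightarrow B_\ell$, and $Z_v$ has no sibling. By Lemma 2, every $H_\sigma^\Gamma$ has MAG $H^\Gamma$. The reduction outputs this MAG or its PAG.

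*A satisfying assignment $\sigma$ gives identification.* In $H_\sigma^\Gamma$, the set $\mathbf Y^*$ omits $X$, $R$ and their guards. Its districts other than $\mathbf D_c=\{K_c,M_c\}$ are districts of ancestral sets, so they are reachable.

To reach $\mathbf D_c$, pass to $\mathrm{An}(\mathbf D_c)$, which involves one variable per layer. Remove the guards and the $Z$-vertices, which have no siblings. Let $\ell\in c$ be a true literal of $v$. Then $A_v$ is childless and can be removed, after which $B_\ell$ has no sibling. No bidirected path now crosses this layer, so the district of $X$ avoids $R,K_c,M_c$. Remove that district, and then the childless vertex $R$. Now $\mathbf D_c$ is a district.

*Identification gives a satisfying assignment.* Let $G$ be Markov equivalent to $H^\Gamma$ and identify the effect. Lemma 2 fixes the MAG marks at $\Gamma$. A vertex $A_v\in\mathbf L_t$ is an unshielded collider between $\mathbf L_{t-1}$ and $\mathbf L_{t+1}$. It is an unshielded non-collider between those vertices and $Z_v$. So it is an ancestor of $Z_v$, and hence of its $B$-vertices. Thus the MAG of $G^-$ is $H$.

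We determine some edges of $G^-$.

- The $A$-vertices, $R$ and the $K_c$ have no proper ancestors. The bidirected edges of $H$ among them are therefore present.
- The only proper ancestor of $X$ is $R$, which is not adjacent to $\mathbf L_1$. So $R\to X$ is present, as is $X\leftrightarrow A_v$ for $A_v\in\mathbf L_1$.
- By Lemma 2(3), the only possible sibling of $M_c$ is $K_c$. So the adjacencies of $M_c$ with $K_c$, $X$ and $B_\ell$ are realized by the edges of $H$.
- $Z_v$ has no sibling. Lemma 2(3) excludes its children, and $A_v\leftrightarrow Z_v$ would make $Z_v$ adjacent to the $A$-siblings of $A_v$.

Call a literal $\ell$ of $v$ true if $G^-$ contains $A_v\leftrightarrow B_\ell$. Two opposite true literals would give an inducing path between nonadjacent $B$-vertices. So this defines a partial assignment.

If $\ell$ is not true, $B_\ell$ has no sibling among its ancestors. Its adjacencies with $A$-vertices are then realized by single edges. These are $A_v\to B_\ell$, and $B_\ell\leftrightarrow A_{v'}$ for $v'$ in a neighboring layer. If a clause $c$ had no true literal, then $X,R,K_c,M_c$ with its three $A$-vertices and three $B$-vertices would form a hedge for the district of $M_c$. Hence every clause is satisfied. □

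#### 3.5.3. Proof of Theorem 2

**Proof.** Each pair of vertices has six possible edge configurations, which gives the upper bound.

For the lower bound, consider the grid diagrams $G_s$ whose rows are pairwise distinct. Each identifies the effect. Indeed, the districts of $\mathbf Y^*$ are the ancestral pairs $\{A_{i0},A_{i1}\}$, the singleton $\{Y\}$, and the singletons $\{M_j\}$. In $\mathrm{An}(M_j)$ the district of $X$ contains only $X$ and covariates. After fixing $X$ and then $R$, the set $\{M_j\}$ is a district.

Let $\mathbf B$ consist of $X$, $R$ and the covariates. Let $\mathcal N$ be the set of distributions whose $\mathbf B$-marginal is fitted by $G_s[\mathbf B]$ and in which $Y$ is independent of $R$ given the remaining variables. This set does not depend on $s$ and contains the model of every $G_s$. It is polynomially parametrized by:

- the parameters of $G_s[\mathbf B]$;
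- $(2^h-1)2^{|\mathbf B|}$ parameters for the mediators given $\mathbf B$;
- $2^{d-2}$ parameters for $Y$.

We show that $G_s$ has at least as many parameters. The first and third groups come from the pairs in Proposition 2(1) with $\mathbf S\subseteq\mathbf B$ or $\mathbf S=\{Y\}$. For the second group, let $\mathbf T\subseteq\mathbf V\setminus\{Y\}$ contain a mediator $M_j$. We find a pair $(\mathbf S,\mathbf T)$.

If $\mathrm{An}(\mathbf T)$ contains both covariates of some column, it is connected, and we take it as $\mathbf S$. Otherwise, since rows are distinct, $\mathbf T\subseteq\mathrm{An}(M_j)$. If $R\notin\mathbf T$, take $\mathbf S=\{M_j\}$. If $R\in\mathbf T$, take the district of $M_j$ in $\mathrm{An}(M_j)$, whose childless vertices are $M_j$ and $R$.

The equations of $G_s$ thus vanish on a full-dimensional subset of $\mathcal N$, and hence on all of it. So every $G_s$ has model $\mathcal N$. By Lemma 3 they are Markov equivalent, and almost every $p\in\mathcal N$ is faithful.

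Each $\tau(G_s,\cdot)$ is a rational function on $\mathcal N$. Fix $j,i$ and code all variables as signs. Let the variables other than $Y$ have distribution proportional to $1+m_ja_{i1}/2$, and let the conditional mean of $Y$ be $\mathbf 1[x=x_1]m_ja_{i1}/2$. This distribution is in $\mathcal N$. The fixing sequence above gives $Q[M_j]\propto1+s_{ji}m_ja_{i1}/2$, so $\tau=s_{ji}/4$. The rational functions are therefore pairwise distinct, and their values are distinct almost everywhere.

Finally, take $n=\lfloor d/4\rfloor$ and $h=d-3-2n$. For large $d$ there are at least $2^{(n-1)h}=2^{d^2/8-O(d)}$ matrices with distinct rows. □

#### 3.5.4. Proof of Theorem 3

**Proof.** **Step 1: the graph.** Let $s$ be any $2k\times2k$ binary matrix. Obtain $H_s$ from $G_s$ by adding three vertices:

- $U$, with $X\leftrightarrow U\leftrightarrow R$ and $U\to Y$;
- $Z$, a child of every covariate and a parent of every mediator;
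- $W$, a parent of every other vertex.

Let $\Gamma=\{U,Z,W,M_1,\ldots,M_{2k}\}$. These vertices are guardable, since $Z,W,Y$ have no siblings and $Y$ is the only proper descendant of $U$ or $M_j$. The diagram $H_s^\Gamma$ has $10k+12$ vertices.

Call $X,R,U$ and the covariates the *base*. Because of $Z$, ancestral relations do not depend on $s$. Inducing paths through $R$ make each mediator adjacent to the whole base and to the other mediators.

No other adjacencies are added. An inducing path with interior vertices cannot end at $Y$. It cannot end at $Z$ either, since the next vertex would be a mediator, forcing the other endpoint to be $Y$. Between base vertices the only candidate interior vertex is $R$, next to the endpoint $X$, and there it is not a collider. Thus all $H_s^\Gamma$ have the same MAG $\mathcal M_k$.

**Step 2: the distribution.** Identify $u$ and $v$ with the two diagonal $k\times k$ blocks of $s$. Write $F=\sum_tf_t\,t$ over monomials $t$. The entries in one monomial lie in distinct rows and distinct columns.

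A *signal* is a pair $(j,V)$, where $V$ is $U$ or a covariate $A_{i1}$. The variable $W$ has the following *test states* $w$, each with a set of signals and a weight $\beta_w$.

- For each monomial $t$, there is a state with one signal $(j,A_{i1})$ for each factor $s_{ji}$ of $t$. Its weight is $2^{\deg t}f_t$.
- For each row $j$, there is a *penalty state* with the signal $(j,U)$. Its weight is $-10\sum_{t\text{ uses row }j}|f_t|$.

Discard states of weight zero. The total $b=\sum_w|\beta_w|$ is at most $24$.

Let $X$ and $R$ be pairs of signs, let $Y\in\{-1,0,1\}$, and let all other variables except $W$ be signs. Define $p_1(w)=|\beta_w|/b$. Given $w$, the remaining variables other than $Y$ have distribution proportional to
$$\prod_{(j,V)\in w}\left(1+\tfrac12M_jV\right).\tag{3}$$
Put $g_w=\prod_{(j,V)\in w}M_jV$. Given all other variables, let $Y=y$ with probability
$$\tfrac13+\tfrac y4\,\mathbf 1[X=x_1]\operatorname{sgn}(\beta_w)\,g_w.\tag{4}$$

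Next apply Lemma 3 to $H_s^\Gamma$ with all covariate-to-mediator edges deleted. This diagram does not depend on $s$, has size $O(k)$, and has MAG $\mathcal M_k$. Use two new states for $W$. Append independent fair signs to $X$ and $R$. Recode one value of $Y$ as $0$ and the other as an independent fair sign. The resulting $p_0$ retains all required dependences, and under it $Y$ has conditional mean zero.

Set $p=(1-\theta)p_0+\theta p_1$. Each of the at most $d^22^d$ required pairwise dependences is witnessed by a polynomial in $\theta$ of degree at most two that is nonzero at $\theta=0$. Trying $2^{O(k)}$ rationals finds $\theta\in[1/2,3/4]$ that avoids all their roots. The distribution $p$ is positive. Put $c=\theta/(2b)\ge1/96$.

**Step 3: every $H_s^\Gamma$ generates $p$ and identifies the effect.** The guards and latent signs are fair and independent. Let $W$ take a test state with probability $\theta$, and otherwise follow its mechanism under $p_0$. Every other non-guard vertex reads $W$. In the two new states, it uses its mechanism under $p_0$.

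In a test state, allot one coordinate of $X$ and of $R$ to each signal. For a signal $(j,A_{i1})$ use (2). Then $M_j$ recovers $A_{i1}$ whichever covariate is its parent. For $(j,U)$ put signs $e_0,e_1,e_2$ on $X\leftrightarrow U\leftrightarrow R\leftrightarrow M_j$ and set $U=e_0e_1$, $R=e_1e_2$, $X=e_0R$. Then $M_j$ recovers $U=e_2X$.

The mediator multiplies the recovered value by an independent sign of mean $1/2$. Different signals use disjoint edges, and all unused coordinates are fresh fair signs. This produces (3), and $Y$ can use (4). In particular, $p$ is Markov and hence faithful to $\mathcal M_k$.

Identification follows as in Sec. 3.5.3, after first removing $W$, $Z$ and the guards, none of which has a sibling.

**Step 4: every diagram in the class.** Let $G$ be consistent with $\mathcal P_k$. By Lemma 2, in $G^-$ the vertex $W$ is an ancestor of all others and has no sibling, so it is never a collider.

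The following unshielded colliders, together with the guards of $U$, fix every arrowhead within the base:
$$(X,A_{i0},A_{i1}),\quad(A_{i0},A_{i1},R),\quad(A_{i0},X,R),\quad(A_{i0},X,U),\quad(A_{i1},R,U).$$
The unshielded non-colliders $(A_{i1},R,X)$, $(R,X,Y)$, $(X,A_{i0},Z)$ and $(R,A_{i1},Z)$ then give the MAG edges $R\to X\to Y$ and $A_{i0}\to Z\leftarrow A_{i1}$. Combining these with the marks at $\Gamma$, and ignoring $W$ and guards, we obtain:

- $R$, $U$ and the covariates have no parents, and the only parent of $X$ is $R$;
- the parents of $Z$ are covariates;
- the parents of a mediator lie among $X,R,Z$ and the covariates;
- $Y$ has no children, and $U$, $Z$, the covariates and the mediators lie in $\mathbf Y^*$.

Consequently $A_{i1}\leftrightarrow R$ is an edge of $G$. The edge $R\leftrightarrow X$ is absent, as it would make $A_{i1}$ adjacent to $X$. Inducing paths between base vertices are therefore single edges, and $G$ agrees with $H_s$ on the base.

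The vertex $Y$ has no sibling. Lemma 2 excludes $W$, $U$ and the mediators. Any other sibling would create an inducing path from $R$ to $Y$ through $X$ or through one column of covariates. Likewise $Z$ has no sibling in $G^-$: Lemma 2 excludes mediators, and a covariate would make $Z$ adjacent to $X$ or $R$.

Now suppose that $G$ identifies the effect. Call row $j$ *active* if $X\to M_j$ is in $G$. Otherwise $M_j$ is not a descendant of $X$. If the MAG of $G$ is $\mathcal M_k$, all rows are active.

Let $j$ be active, and let $\mathbf D$ be the district of $M_j$ in $G[\mathbf Y^*]$. It contains no sibling of $X$, since $\mathbf D\cup\{X\}$ would be a hedge. So it contains neither $U$ nor any $A_{i0}$, and hence neither $R$ nor any $A_{i1}$. Thus $\mathbf D$ consists of mediators and their guards.

An inducing path from $M_j$ to $U$ is bidirected, and its second vertex is in the base. By the previous paragraph this vertex is $R$. Hence $M_j\leftrightarrow R$ and $R\notin\mathbf Y^*$, so $X$ is the only child of $R$.

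If both $A_{i0}$ and $A_{i1}$ had children in $\mathbf D$, then $\mathbf D\cup\{X,R,A_{i0},A_{i1}\}$ would be a hedge. We can therefore choose a set $\mathbf S_{\mathbf D}$ with exactly one covariate per column that contains all covariate parents of $\mathbf D$. For each active row $j$ with $M_j\in\mathbf D$, put $s_{ji}=\mathbf 1[A_{i1}\in\mathbf S_{\mathbf D}]$. Fill the inactive rows with zeros. For $G=H_s^\Gamma$ this recovers $s$.

**Step 5: the kernels.** Suppose also that $G$ fits $p$. We compute $Q[\mathbf D]$ at a test state $w$. Sum out $Y$, and then fix $W$ and $Z$. The kernel is now proportional to (3).

In the remaining graph, the set consisting of $\mathbf D$, $\mathbf S_{\mathbf D}$, $X$, $R$ and the guards in $\mathbf Y^*$ is ancestral. Sum over its complement. Different signals share no variable, so the result is proportional to
$$\prod_{(j,V)\in w:\ M_j\in\mathbf D,\ V\in\mathbf S_{\mathbf D}}\left(1+\tfrac12M_jV\right).\tag{5}$$

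The district of $X$ now contains only $X$ and covariates, so we may fix $X$ and then $R$. Neither occurs in (5). In what remains, $\mathbf D$ is a district. Its complement is ancestral and has constant marginal. By Proposition 1, $Q[\mathbf D]$ is proportional to (5).

**Step 6: the values.** Let $\mathbb E_1$ denote expectation under the product in (1) at $X=x_1$. Non-descendants of $X$ in $\mathbf Y^*$, including $W$, keep their observational law, and $Q[Y]$ is the observed conditional of $Y$. By (4),
$$\tau(G,p)=c\sum_w\beta_w\,\mathbb E_1[g_w\mid w].$$

A district containing an active row has no outside child except $Y$. Given the other variables in $\mathbf Y^*\setminus\{Y\}$, these districts are therefore independent with laws (5). The terms of the sum are as follows.

- A monomial $t$ whose rows are all active contributes $f_t\,t(s)$.
- The penalty state of an active row contributes $0$.
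- A monomial using an inactive row contributes at most $4|f_t|\le f_t\,t(s)+5|f_t|$.
- For an inactive row $j$, the penalty state has $\mathbb E_1[M_jU\mid w]=1/2$. It contributes $-5\sum_{t\text{ uses row }j}|f_t|$.

Hence $\tau(G,p)\le cF(s)$, with equality if all rows are active. By Step 3, every $s$ is realized by a diagram with MAG $\mathcal M_k$. Both assertions follow. □

#### 3.5.5. Proof of Corollary 1

**Proof.** For (1), enumerate all diagrams and their fixing sequences. Test consistency, fit and identifiability, and evaluate (1). There are $2^{O(d^2)}$ arithmetic operations on numbers with $2^{O(d^2)}$ bits.

The standard reduction from 3-SAT to Max-Cut has linear size and preserves constant gaps [25]. Consider a multigraph with $m$ edges, no isolated vertices, and a target $1\le K\le m$. Under ETH, no $2^{o(m)}$-time algorithm decides whether it has a cut of size at least $K$. Under Gap-ETH, for some rational $\eta>0$, none distinguishes this case from maximum cut size at most $K-\eta m$.

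Take $k=\lceil\sqrt{2m}\rceil$, orient the edges arbitrarily, and set
$$F_0(u,v)=\sum_{\text{edges }(\alpha,\beta)}\mathbf 1[u_\alpha\ne v_\beta]-\sum_\beta\deg(\beta)\,\mathbf 1[u_\beta\ne v_\beta].$$
This is bilinear with $\|F_0\|\le12m$. It is at most the size of the cut defined by $u$, with equality when $v=u$.

Apply Theorem 3 to $F=(F_0-K+\gamma)/(13m)$. Then $d^2=O(m)$, and the reduction takes time $2^{O(\sqrt m)}$. Taking $\gamma=1/2$ proves (2). For $\gamma=\eta m/2$, the maximum effect is at least $\eta/2500$ in one case and at most $-\eta/2500$ in the other. This proves (3). □

## 4. Set determination without equality constraints

The complete PAG is the worst case analyzed in [3]. For generic distributions and the full do-calculus, it is far from the worst case, and its effects can be classified.

### 4.1. Two families of formulas

**Definition 3** (Type I). Choose an order of $\mathbf V$ and a set $\mathbf S\ni X$. Write $\mathrm{pre}(v)$ for the values of the predecessors of $V$. The formula is
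$$\sum_{\mathbf v\setminus\{x,y\}}\ \sum_{x'}\ \prod_{V\in\mathbf S}p(v\mid\mathrm{pre}(v))\Big|_{X=x'}\ \prod_{V\notin\mathbf S}p(v\mid\mathrm{pre}(v))\Big|_{X=x}.\tag{6}$$

This family is due to Tian and Pearl [4]. It contains the null effect, covariate adjustment and the front-door formula.

**Definition 4** (Type II). Choose disjoint sets $\mathbf N,\mathbf R\subseteq\mathbf V\setminus\{X,Y\}$ with $\mathbf R\ne\emptyset$. Choose an order of $\mathbf N$ and a partition of $\mathbf N$ into possibly empty blocks
$$\mathbf Z_1,\mathbf W_1,\ldots,\mathbf Z_t,\mathbf W_t,\mathbf C,\qquad t\le d.$$
Start with $q=p(\mathbf n,\mathbf r,x,y)$. For $i=1,\ldots,t$, do the following.

1. Divide $q$ by $\prod_{Z\in\mathbf Z_i}q(z\mid\text{remaining predecessors of }Z\text{ in }\mathbf N)$, and hold $\mathbf Z_i$ fixed from then on.
2. Sum out $\mathbf W_i$.

With $\mathbf Z=\bigcup_i\mathbf Z_i$, the formula is
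$$\sum_{\mathbf c,\mathbf z}p(\mathbf c,\mathbf z)\sum_{\mathbf r}q(\mathbf r\mid\mathbf c;\mathbf z)\,q(y\mid x,\mathbf r,\mathbf c;\mathbf z).\tag{7}$$

For example, $\mathbf Z_1=\{Z\}$ and $\mathbf W_1=\{W\}$, with $W$ before $Z$, give $q(r,x,y;z)=\sum_wp(w)p(r,x,y\mid w,z)$. This resembles the formula for the napkin graph [26]. The napkin graph, however, implies a Verma constraint, whereas (7) requires none.

### 4.2. The classification

**Theorem 4.** *Suppose a diagram fits every distribution and identifies $p(y\mid do(x))$. Then the effect is given by a formula of type I or II. Conversely, every formula of either type is the effect in such a diagram.*

*Consequently, for Lebesgue-almost every $p$ on a fixed state space, with $\mathcal P$ the complete PAG, $\mathrm{CE}(\mathcal P,p)$ consists exactly of the contrasts given by (6) and (7). It has $2^{\Theta(d\log d)}$ elements and is obtained by evaluating $2^{O(d\log d)}$ formulas.*

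Thus, for a single treatment, any identification formula outside these two families comes with a testable equality constraint.

### 4.3. Proof

#### 4.3.1. Every identified effect has one of the two forms

Let $G$ fit every distribution and identify the effect. By Proposition 2(2), all pairs are densely connected. If $X\notin\mathrm{An}(Y)$, the effect is $p(y)$, which has type I. Otherwise restrict $G$ to $\mathrm{An}(Y)$ and put
$$\mathbf R=\mathrm{An}(Y)\setminus(\mathbf Y^*\cup\{X\}).$$
Every vertex of $\mathbf R$ is an ancestor of $X$ and has no child in $\mathbf Y^*$.

Suppose $\mathbf R=\emptyset$, and let $\mathbf S$ be the district of $X$. If $X$ had a child in $\mathbf S$, that child's district in $G[\mathbf Y^*]$ together with $X$ would be a hedge. So $\mathbf S\setminus\{X\}$ is ancestral in $G[\mathbf S]$, and Proposition 1 turns (1) into (6).

Now suppose $\mathbf R\neq\emptyset$. Let $\mathbf M$ be the set of proper descendants of $X$, and let $\mathbf N=\mathbf Y^*\setminus\mathbf M$. The set $\mathbf N$ is ancestral. Use a topological order that lists $\mathbf N,\mathbf R,X,\mathbf M$ in turn.

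**Fact 1.** *If a reachable set contains $R\in\mathbf R$ and $M\in\mathbf M$, they lie in the same district of it.*

**Proof.** The district of $M$ in $G[\mathbf Y^*]$ is reachable, so $\langle M\rangle\subseteq\mathbf Y^*$. Hence $R\notin\mathrm{Pa}(\langle M\rangle)$. Also $M\notin\mathrm{Pa}(\langle R\rangle)$, since $\langle R\rangle\subseteq\mathrm{An}(R)$. By dense connection, they lie in one district of $\langle\{R,M\}\rangle$, which is contained in the given set. □

Let $\mathbf E$ be the union of the districts of $G[\mathbf Y^*]$ that meet $\mathbf M$.

**Fact 2.** $\mathbf E\cap\mathbf N\subseteq\mathrm{Pa}(\langle X\rangle)$.

**Proof.** Let a district $\mathbf D$ of $G[\mathbf Y^*]$ contain $A\in\mathbf N$ and $M\in\mathbf M$, and suppose $A\notin\mathrm{Pa}(\langle X\rangle)$. Since $X$ is not an ancestor of $A$, dense connection puts $A$ and $X$ in the same district of every reachable set containing them. Put
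$$\mathbf T=\mathbf D\cup\{X\}\cup\mathbf R\cup(\mathbf M\cap\mathrm{An}(M)).$$
By Fact 1, $\mathbf T$ lies in one district of every reachable superset. Every vertex of $\mathbf T\setminus\mathbf D$ has a child in $\mathbf T$, so none can be the first of them to be fixed. This contradicts the reachability of $\mathbf D$. □

Start with $\mathbf T_0=\mathrm{An}(Y)$. Suppose $\mathbf T_{i-1}$ is reachable and contains $\mathbf E\cup\mathbf R\cup\{X\}$. By Fact 1, one of its districts $\mathbf K_i$ contains $\mathbf R\cup\mathbf M$, and hence $\mathbf E$. If $X\notin\mathbf K_i$, stop. Otherwise let $\mathbf T_i$ be the set of ancestors of $Y$ in $G[\mathbf K_i]$.

The set $\mathbf T_i$ contains $\mathbf R\cup\{X\}\cup\mathbf M$. Moreover, $\langle X\rangle\subseteq\mathbf K_i$, and by minimality every vertex of $\langle X\rangle$ is an ancestor of $X$ within it. Fact 2 therefore gives $\mathbf E\subseteq\mathbf T_i$. Finally, $\mathbf T_i\ne\mathbf T_{i-1}$, since otherwise it would be a hedge for the district of $Y$.

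The process thus stops at some $\mathbf T_t$ with $t\le d$. Put
$$\mathbf Z_i=\mathbf T_{i-1}\setminus\mathbf K_i,\qquad\mathbf W_i=\mathbf K_i\setminus\mathbf T_i,\qquad\mathbf C=\mathbf T_t\cap\mathbf N.$$
These sets partition $\mathbf N$. By Proposition 1, $q=Q[\mathbf T_t]$ arises from the operations in Definition 4, with $\mathbf M$ in place of $Y$.

In $\mathbf T_t$ the district of $X$ avoids $\mathbf M$. Fixing $X$ and summing out $\mathbf R$ gives
$$\frac{Q[\mathbf C\cup\mathbf M]}{Q[\mathbf C]}=\sum_{\mathbf r}q(\mathbf r\mid\mathbf c)\,q(\mathbf m\mid x,\mathbf r,\mathbf c).$$

Extend $Q$ multiplicatively to sets whose districts are reachable. No bidirected edge joins $\mathbf E$ to $\mathbf Y^*\setminus\mathbf E$, and $\mathbf M\subseteq\mathbf E\subseteq\mathbf C\cup\mathbf M$. Therefore
$$\frac{Q[\mathbf Y^*]}{Q[\mathbf N]}=\frac{Q[\mathbf E]}{Q[\mathbf E\cap\mathbf N]}=\frac{Q[\mathbf C\cup\mathbf M]}{Q[\mathbf C]}.$$
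Here $Q[\mathbf N]=p(\mathbf n)$. Summation over $\mathbf M\setminus\{Y\}$ commutes with the operations in Definition 4, so (1) becomes (7).

#### 4.3.2. Every formula occurs

For type I, make $\mathbf S$ a bidirected clique. Add all directed edges that respect the order, except those from $X$ into $\mathbf S$. Since $X$ has no child in its district, the effect is identified by (6).

This diagram generates every distribution. Generate the variables in order from their conditionals, and let one latent parent of $\mathbf S$ carry the noise of $X$. Later members of $\mathbf S$ can then recompute $X$ from its predecessors.

For type II, rank the blocks as $\mathbf Z_1<\mathbf W_1<\cdots<\mathbf W_t<\mathbf C$. Join two vertices of $\mathbf N$ by a bidirected edge if the lower of their blocks is some $\mathbf W_i$. Otherwise join them by a directed edge that respects the order of $\mathbf N$. Then add the following edges.

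- Every vertex of $\mathbf Z\cup\mathbf C$ is a parent of all of $\mathbf R\cup\{X,Y\}$.
- Every vertex of each $\mathbf W_i$ is a sibling of all of $\mathbf R\cup\{X\}$.
- The set $\mathbf R\cup\{Y\}$ is a bidirected clique, and $R\to X\to Y$ for each $R\in\mathbf R$.
- Each unused vertex is appended as a child of all earlier vertices.

The only pairs without an edge are $W,Y$ with $W$ in some $\mathbf W_i$. By Lemma 1, $\langle\{W,Y\}\rangle$ contains the connected set $\mathbf R\cup\{W,X,Y\}$. So all pairs are densely connected, and the diagram fits every distribution.

Sum out the unused vertices and remove the blocks $\mathbf Z_1,\mathbf W_1,\ldots,\mathbf W_t$ in order. At its turn, $\mathbf Z_i$ has no siblings and $\mathbf W_i$ has no children. The resulting kernel is $q$. Fixing $X$ and summing out $\mathbf R$ shows that $Q[Y]$ is the inner sum in (7). The set $\mathbf Y^*\setminus\{Y\}$ is ancestral, contains $\mathbf C\cup\mathbf Z$, and contains no sibling of $Y$. So the effect is identified by (7).

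#### 4.3.3. The size of the set

There are finitely many diagrams. By Proposition 2(2), almost every $p$ is fitted only by those that fit every distribution. These have no m-separations, so they are consistent with the complete PAG. This proves the description of $\mathrm{CE}(\mathcal P,p)$. The number of formulas is at most $d!\,\bigl(2^d+(2d+3)^d\bigr)=2^{O(d\log d)}$.

For the lower bound, let $h=\lfloor(d-2)/2\rfloor$. Fix disjoint $h$-element sets $\mathbf A,\mathbf B\subseteq\mathbf V\setminus\{X,Y\}$, and put $\mathbf S=\{X\}\cup\mathbf B$. Consider the $(h!)^2$ orders that begin with $X$, alternate between $\mathbf A$ and $\mathbf B$ starting in $\mathbf A$, and then list $Y$ and any remaining vertex. Two such orders disagree on some pair $A\in\mathbf A$, $B\in\mathbf B$.

Choose nonzero functions $f,g,\phi$ with uniform mean zero and $f(x_0)\neq f(x_1)$. For small $\epsilon>0$, let
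$$p(x,a,b)\propto1+\epsilon f(x)g(a)\phi(b).$$
Let $Y$ depend only on $A,B$, with conditional mean equal to a constant plus $\epsilon g(a)\phi(b)$. Let all other variables be independent.

If $A$ precedes $B$, formula (6) gives the contrast $0$. If $B$ precedes $A$, it gives
$$\epsilon^2\bigl(f(x_1)-f(x_0)\bigr)\,\mathbb E[g^2]\,\mathbb E[\phi^2]\ne0.$$
The $(h!)^2=2^{\Omega(d\log d)}$ contrasts are thus distinct rational functions of $p$, and their values are distinct almost everywhere. □

## 5. Conclusion

The super-exponential saving achieved for adjustment in [3] does not extend to identification in general. With the full do-calculus, the existence of an identifying diagram is NP-complete, and the set of effects has worst-case size $2^{\Theta(d^2)}$. Under ETH, enumeration has the optimal exponent up to a constant factor. A saving does survive for distributions without equality constraints, where two families of formulas give the entire set.

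Two questions remain. The first is the leading constant in the exponent of Theorem 2. The second is which classes of dense PAGs, beyond the complete one, admit a classification like Theorem 4.

## References

[1] M.H. Maathuis, M. Kalisch, P. Bühlmann, Estimating high-dimensional intervention effects from observational data, Ann. Stat. 37 (2009) 3133–3164.

[2] D. Malinsky, P. Spirtes, Estimating causal effects with ancestral graph Markov models, in: PGM, 2016.

[3] T.-Z. Wang, L. Tao, T. Qin, Z.-H. Zhou, Estimating possible causal effects with latent variables via adjustment and novel rule orientation, Artif. Intell. 347 (2025) 104387.

[4] J. Tian, J. Pearl, A general identification condition for causal effects, in: AAAI, 2002.

[5] I. Shpitser, J. Pearl, Identification of joint interventional distributions in recursive semi-Markovian causal models, in: AAAI, 2006.

[6] Y. Huang, M. Valtorta, Pearl's calculus of intervention is complete, in: UAI, 2006.

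[7] A. Hyttinen, F. Eberhardt, M. Järvisalo, Do-calculus when the true graph is unknown, in: UAI, 2015.

[8] A. Jaber, J. Zhang, E. Bareinboim, Causal identification under Markov equivalence: completeness results, in: ICML, 2019.

[9] L. Chen, J.M. Mooij, Complete causal identification from ancestral graphs under selection bias, arXiv:2603.26301, 2026.

[10] A. Bellot, Towards bounding causal effects under Markov equivalence, in: UAI, 2024.

[11] S. Akbari, F. Jamshidi, E. Mokhtarian, M. Vowels, J. Etesami, N. Kiyavash, Causal effect identification in uncertain causal networks, in: NeurIPS, 2023.

[12] Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables, arXiv:2612.24476, 2026.

[13] T. Richardson, P. Spirtes, Ancestral graph Markov models, Ann. Stat. 30 (2002) 962–1030.

[14] I. Shpitser, R.J. Evans, T.S. Richardson, Acyclic linear SEMs obey the nested Markov property, in: UAI, 2018.

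[15] T.S. Richardson, R.J. Evans, J.M. Robins, I. Shpitser, Nested Markov properties for acyclic directed mixed graphs, Ann. Stat. 51 (2023) 334–361.

[16] R.J. Evans, T.S. Richardson, Smooth, identifiable supermodels of discrete DAG models with latent variables, Bernoulli 25 (2019) 848–876.

[17] R. Bhattacharya, R. Nabi, I. Shpitser, Semiparametric inference for causal effects in graphical models with hidden variables, J. Mach. Learn. Res. 23 (2022).

[18] R.J. Evans, Dependency in DAG models with hidden variables, in: UAI, 2021.

[19] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, J. Comput. Syst. Sci. 63 (2001) 512–530.

[20] I. Dinur, Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, ECCC TR16-128, 2016.

[21] J. Zhang, Causal reasoning with ancestral graphs, J. Mach. Learn. Res. 9 (2008) 1437–1474.

[22] D. Geiger, T. Verma, J. Pearl, Identifying independence in Bayesian networks, Networks 20 (1990) 507–534.

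[23] J. Zhang, On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias, Artif. Intell. 172 (2008) 1873–1896.

[24] R.A. Ali, T.S. Richardson, P. Spirtes, Markov equivalence for ancestral graphs, Ann. Stat. 37 (2009) 2808–2837.

[25] C.H. Papadimitriou, M. Yannakakis, Optimization, approximation, and complexity classes, J. Comput. Syst. Sci. 43 (1991) 425–440.

[26] J. Pearl, D. Mackenzie, The Book of Why, Basic Books, 2018.
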